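# Square-Root Depth Lower Bounds for Lightweight Adaptive ReduNet on Spiked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

LA-ReduNet is a recent white-box network that rotates each feature along a normalized Riemannian gradient of the maximal coding rate reduction (MCR²) objective. In experiments it needs far fewer layers than ReduNet. We show how far this reduction can go on two-class data that are isotropic within an $r$-dimensional subspace of $\mathbb R^n$ and within its complement. We consider rotations of at most $1/3$ radian and nearest-subspace classification of the test-time outputs. For large $n/r$, we construct finite data sets on which every choice of the step-size, threshold and softmax parameters leaves the error near chance for $\Omega(\sqrt{n/r})$ layers. This order is attained on these data, whereas two ReduNet layers with tuned step sizes suffice. For a spiked Gaussian population with zero threshold and hard membership estimates, the same lower bound holds for every layer-wise schedule of a common rotation angle. On that population, ReduNet with a constant step size needs only $O(1)$ layers.

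## 1. Introduction

White-box networks derive their layers from an explicit objective, so questions about their size can be studied mathematically. ReduNet [3] is obtained by unfolding gradient ascent on the MCR² objective [2]. Each layer stores several $n\times n$ matrices, and hundreds of layers are often needed.

Huang et al. [1] proposed LA-ReduNet to lower this cost. It normalizes the tangential gradient of each sample and rotates the sample by an adaptive angle. In their experiments, accuracy stabilizes after 5–10 layers and the objective after about 35, against about 1000 for the objective of ReduNet. Their ablation attributes most of the gain to the normalization and threshold mechanism. They also prove that training terminates under certain threshold and step-size conditions.

Related studies fall into two groups. The first modifies the network. AR-ReduNet [4] introduces the adaptive regularizer used in [1]. ESS-ReduNet [5] addresses inaccurate membership estimates, and reports experiments in which an entire class is assigned to another. This observation is the closest precedent for the failure proved here. The second group analyzes the landscape and local convergence of regularized MCR² when labels are available [6, 7]. Outside this literature, the oscillation of normalized gradient descent is well known [8], and its effect on the last iterate has been studied [9]. We know of no dimension-dependent depth lower bound for the test-time network of LA-ReduNet.

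The obstruction comes from two different scales. Separating the classes requires moving features through a constant angle. However, the test-time membership estimate can be corrupted when a class oscillates with amplitude only of order $N^{-1/2}$, where $N=n/r$. Our contributions, for two-class spiked data and rotations of at most $1/3$ radian, are as follows.

1. **A speed limit for normalized layers (Theorems 1 and 2).** Take a zero threshold and either hard memberships or suitably imbalanced classes. On a Gaussian population, every schedule of common angles then needs $\Omega(\sqrt N)$ layers. The adaptive rule of [1] needs $\Omega(\sqrt N/(1+\beta))$ layers. If its base step exceeds $C/\sqrt N$, it fails at every depth, although the training features separate.

2. **A lower bound for all hyperparameters (Theorem 3).** On an explicit finite, imbalanced data set, $\Omega(\sqrt N)$ layers are necessary even when $t_0,\beta,\tau,\lambda$ are tuned to the data.

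3. **Matching upper bounds (Theorem 4).** On a family containing both examples, and with hard memberships, LA-ReduNet succeeds in $O(\sqrt N)$ layers and ReduNet in two tuned layers. On the Gaussian example, ReduNet with a constant step size succeeds in $O(1)$ layers.

Section 2 defines the networks and the data. Section 3 proves the depth bounds, Section 4 gives examples, and Section 5 discusses their scope.

## 2. Preliminaries

### 2.1. ReduNet and LA-ReduNet

Consider two classes of unit vectors with proportions $p_1,p_2>0$. Let $\Sigma_j$ be the second-moment matrix of the current training features of class $j$, and let $\Sigma=p_1\Sigma_1+p_2\Sigma_2$. Fix the distortion $s=\epsilon^2\in(0,1)$. A layer stores

$$
E=\bigl(s\alpha(\Sigma)I+n\Sigma\bigr)^{-1},\qquad C_j=\bigl(s\alpha(\Sigma_j)I+n\Sigma_j\bigr)^{-1}.
$$

In ReduNet, $\alpha\equiv1$. In LA-ReduNet, $\alpha(\Sigma)\in[0,1]$ is the unique solution of $\det(\alpha I+n\Sigma)=1$. For $m$ samples, the matrices in [1] carry an extra factor $n/m$, which we absorb into $\eta,\tau,\lambda$ below. The definitions then apply to finite samples and to populations alike.

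The update direction at $z$ is

$$
g=(E-\pi_1C_1-\pi_2C_2)z,\qquad g_{\rm T}=g-(g^{\rm T}z)z .
$$

In training, $(\pi_1,\pi_2)$ indicates the true label. In testing, $\pi_j\propto\exp(-\lambda\|C_jz\|)$ with $\pi_1+\pi_2=1$ and $\lambda\ge0$. We also allow *hard memberships*, $\lambda=\infty$, with ties assigned to class 1.

ReduNet normalizes $z+\eta g$. LA-ReduNet leaves $z$ fixed if $\|g_{\rm T}\|\le\tau$. Otherwise $z$ is *active* and is rotated toward $g_{\rm T}$ by

$$
\theta=2\arctan\Bigl[t_0\Bigl(1+\beta\Bigl(1-\frac{|g^{\rm T}z|}{\|g\|}\Bigr)\Bigr)\Bigr].\tag{1}
$$

Here $t_0>0$ and $\beta,\tau\ge0$. Following [1, Section 3.1], the construction stops once no training sample is active.

The angle lies between $\theta_0=2\arctan t_0$ and $\bar\theta=2\arctan(t_0(1+\beta))$. **We assume $\bar\theta\le1/3$ throughout.** The default parameters of [1] give $\bar\theta<0.2$.

### 2.2. Spiked Data and Classification Error

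Let $\mathbb R^n=U\oplus V$ be an orthogonal decomposition with $\dim V=r$ and $N=n/r\ge16$. Write

$$
z=\cos\phi\;e+\sin\phi\;f,\qquad e\in U,\quad f\in V,\quad \|e\|=\|f\|=1 .
$$

We call $\phi\in[0,\pi/2]$ the *latitude* of $z$. The data are *spiked* if, conditionally on class and latitude,

$$
\mathbb E\,ee^{\rm T}=\frac{P_U}{n-r},\qquad \mathbb E\,ff^{\rm T}=\frac{P_V}{r},\qquad \mathbb E\,ef^{\rm T}=0 .
$$

Normalized Gaussians with covariance $P_U+\sigma^2P_V$, as in the spiked covariance model [10], have this property. Finite examples are obtained by taking, at each latitude, all $e$ in an orthonormal basis of $U$ and all $\pm f$ in an orthonormal basis of $V$. Rational weights are realized by repeating samples.

We will see that every class covariance remains scalar on $U$ and on $V$. We therefore use the nearest-subspace classifier for these two subspaces, which selects $U$ when the output latitude is below $\pi/4$. Test inputs follow the training distribution.

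The *error* is the average of the two class-conditional error rates, under the better matching of classes to subspaces. If at most a fraction $\delta$ of each class reaches latitude $\pi/4$, the error is at least $(1-\delta)/2$.

## 3. Depth Bounds for LA-ReduNet

### 3.1. Reduction to Latitudes

Let $w_j=\mathbb E\sin^2\phi_j$, where $\phi_j$ is the training latitude of class $j$, and let $w=p_1w_1+p_2w_2$. The eigenvalues of $E^{-1}$ on $U$ and $V$ are

$$
u(w)=s\alpha(w)+\frac{N(1-w)}{N-1},\qquad v(w)=s\alpha(w)+Nw .
$$

We abbreviate these by $u,v$, and put $u_j=u(w_j)$ and $v_j=v(w_j)$. Then

$$
g=\mu_U\cos\phi\;e+\mu_V\sin\phi\;f,\qquad 
\mu_U=\frac1u-\sum_j\frac{\pi_j}{u_j},\qquad \mu_V=\frac1v-\sum_j\frac{\pi_j}{v_j}.
$$

Superscripts $(\ell)$ denote values after $\ell$ layers. Set $p_*=s(1-s)/3$.

**Proposition 1.** *Consider spiked data and either choice of $\alpha$. Name the classes so that $w_{\rm lo}<w_{\rm hi}$.*

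*(a) Training layers preserve spikedness, and $\|g_{\rm T}\|=|\mu_V-\mu_U|\sin\phi\cos\phi$. A rotation by $\theta$ changes the latitude to*

$$
|\phi-\theta|\ \text{ if }\mu_V<\mu_U\ \text{(a down step)},\qquad 
\min\{\phi+\theta,\pi-\phi-\theta\}\ \text{ if }\mu_V>\mu_U\ \text{(an up step)}.
$$

*In training, the low class has $\mu_V<0<\mu_U$ and the high class has $\mu_U<0<\mu_V$.*

*(b) The quantity $\|C_{\rm lo}z\|-\|C_{\rm hi}z\|$ has the sign of $\tan^2\phi-T$, where*

$$
T=\frac{u_{\rm hi}^{-2}-u_{\rm lo}^{-2}}{v_{\rm lo}^{-2}-v_{\rm hi}^{-2}}
\ \ge\ \frac{1-s}{9}\,v_{\rm lo}^2\,w_{\rm hi}
\ \ge\ \frac{1-s}{9}\,(Nw_{\rm lo})^2\,w_{\rm hi}.\tag{2}
$$

*(c) Suppose that $\lambda=\infty$ or $p_{\rm lo}\le p_*p_{\rm hi}$. Then every test feature with $\tan^2\phi<T$ has $\mu_V<0<\mu_U$.*

The supporting eigenvalue bounds are in Appendix A, and the proof is in Appendix B. Two consequences of (a) will be used repeatedly. A sequence of down steps from $\phi$ stays at or below $\max\{\phi,\bar\theta\}$. A sequence of up steps of total angle $S$ ends at or above $\min\{\phi+S,\pi/4\}$.

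The next two theorems assume

$$
\lambda=\infty,\qquad\text{or}\qquad p_1\le p_*p_2\ \text{ with $\lambda$ arbitrary}.\tag{M}
$$

We write $\chi_\ell$ for the latitude of a test feature after $\ell$ layers.

### 3.2. Arbitrary Angle Schedules

We first take $\beta=\tau=0$ and allow each layer its own angle in $(0,1/3]$. This includes warm-up, decay and schedules computed from the data. The following theorem bounds how quickly a test feature can move away from class 1.

**Theorem 1.** *Assume (M). Suppose that the initial latitude laws are atomless, that $\phi_1^{(0)}$ is stochastically dominated by $\phi_2^{(0)}$, and that $w_1^{(0)}<w_2^{(0)}$. Define*

$$
\bar\phi=\mathbb E\phi_1^{(0)},\qquad \omega=1+\chi_0\sqrt{2/w_2^{(0)}},\qquad 
R_L=\chi_0+\bar\phi+\frac{7L}{(1-s)^{1/4}}\sqrt{\frac{\omega}{N}} .
$$

*Fix any schedule of $L$ angles. For all but finitely many $\chi_0$ satisfying $R_L+\bar\phi<\pi/4-1/3$,*

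$$
\mathbb E\bigl|\chi_L-\phi_1^{(L)}\bigr|\le R_L\qquad\text{and}\qquad \chi_L<\pi/4 .
$$

*Proof.* Couple the training latitudes so that $0<\phi_1\le\phi_2<\pi/2$ almost surely. For $0<\theta\le1/3$,

$$
|\phi_1-\theta|<\min\{\phi_2+\theta,\pi-\phi_2-\theta\}.
$$

Thus the ordering, the inequality $w_1<w_2$ and atomlessness persist. At every layer, almost every sample of class 1 steps down and almost every sample of class 2 steps up.

At each layer, only finitely many test latitudes are inactive. Indeed, $\mu_V-\mu_U$ never vanishes for $\lambda=\infty$. For finite $\lambda$, it is analytic in $\phi$ and negative at $0$ by Proposition 1(c). The layer maps are finite-to-one on latitudes. After excluding finitely many $\chi_0$, we may therefore assume that the test feature is always active.

Put $\Delta_\ell=\mathbb E|\chi_\ell-\phi_1^{(\ell)}|$. We show $\Delta_\ell\le R_\ell$ by induction, the case $\ell=0$ being clear. This bound implies

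$$
\chi_\ell\le R_\ell+\bar\phi+1/3<\pi/4 .
$$

If the test feature steps down, then $\Delta_{\ell+1}\le\Delta_\ell$, because $\phi\mapsto|\phi-\theta|$ is 1-Lipschitz.

If it steps up, we use the inequality

$$
\bigl|\chi+\theta-|\phi-\theta|\bigr|\le|\chi-\phi|+2\phi ,
$$

which follows by considering $\phi\ge\theta$ and $\phi<\theta$ separately. Its right side does not depend on $\theta$. Since $\phi\le(\pi/2)\sin\phi$,

$$
\Delta_{\ell+1}\le\Delta_\ell+\pi\sqrt{w_1^{(\ell)}}.\tag{3}
$$

Let $S$ be the sum of the first $\ell$ angles, and let $S'=\min\{S,\pi/4\}$. Then

$$
\sin\chi_\ell\le\chi_0+\sin S',\qquad w_2^{(\ell)}\ge\max\{\sin^2S',\,w_2^{(0)}/2\}.
$$

Consequently, $\tan^2\chi_\ell\le2\sin^2\chi_\ell\le2\omega^2w_2^{(\ell)}$. An up step requires $\tan^2\chi_\ell\ge T^{(\ell)}$, so (2) gives

$$
Nw_1^{(\ell)}\le\frac{3\sqrt2\,\omega}{\sqrt{1-s}} .
$$

Substituting this into (3) and using $\pi(3\sqrt2)^{1/2}<7$ completes the induction. ∎

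### 3.3. The Adaptive Step Size

For $\beta>0$, different features move by different angles. However, under rule (1) with a large base step, every up step below a certain latitude is immediately undone.

**Theorem 2.** *Assume (M), atomless initial latitude laws and $\tau=0$. Let $w_*=\mathbb E\sin^2\min\{\phi_2^{(0)},\pi/4\}$, and suppose that $w_1^{(0)}+\sin^2\bar\theta<w_*$ and*

$$
N\sin^2\theta_0\ge\frac{12}{\sqrt{(1-s)w_*}},\qquad N\theta_0\ge\frac{5}{(1-s)p_2w_*^2}.\tag{4}
$$

*From layer $\lceil\pi/(2\theta_0)\rceil$ onward, almost all training features of classes 1 and 2 lie within angle $\bar\theta$ of $U$ and $V$, respectively. Nevertheless, every test input with $\chi_0+\bar\theta<\pi/4$ satisfies*

$$
\chi_\ell\le\max\{\chi_0,\bar\theta\}+\bar\theta<\pi/4\qquad\text{for all }\ell .
$$

*Proof.* We first treat training. While $w_1<w_2$, the coefficients $\mu_U,\mu_V$ of each class are nonzero. Hence $c(\phi)=g^{\rm T}z/\|g\|$ is bounded and analytic on $\mathbb R$. The four functions

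$$
\phi\pm2\arctan\bigl[t_0(1+\beta(1\pm c(\phi)))\bigr]
$$

are analytic and unbounded, so they are finite-to-one on $[0,\pi/2]$. Thus atomlessness persists, and almost every training sample is active. By induction,

$$
w_1^{(\ell)}\le w_1^{(0)}+\sin^2\bar\theta<w_*\le w_2^{(\ell)} .
$$

Class 1 always steps down and class 2 always steps up, by angles in $[\theta_0,\bar\theta]$. This proves the training assertion.

Moreover, $\sin\phi_1^{(\ell)}+\sin\phi_1^{(\ell+1)}\ge\sin\theta_0$ almost surely. By Minkowski's inequality,

$$
\sqrt{w_1^{(\ell)}}+\sqrt{w_1^{(\ell+1)}}\ge\sin\theta_0 .\tag{5}
$$

Lemma 1 in Appendix A gives

$$
\kappa:=\frac{1/v-1/v_2}{1/u_2-1/u}=\frac{v_2-v}{u-u_2}\cdot\frac{uu_2}{vv_2}\le\frac{u^2}{(1-s)Np_2w_*^2}.\tag{6}
$$

From (2), (4), (6) and $u,u_1\le2.07$, every layer satisfies

$$
\kappa\le\theta_0,\qquad v_2\ge u_1,\qquad\text{and}\qquad T\ge1\ \text{ whenever }\ w_1\ge\tfrac14\sin^2\theta_0 .\tag{7}
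$$

The rest of the proof uses (4) only through (7).

Write the angle (1) as $h(\gamma)$, where $\gamma\in[0,\pi/2]$ is the angle between the lines spanned by $g$ and $z$. The function $h$ is nondecreasing. For a test feature of latitude $\chi$, the line of $g$ has polar angle $\arctan((\mu_V/\mu_U)\tan\chi)$ in the plane $(e,f)$.

Let $H=\max\{\chi_0,\bar\theta\}$. Suppose that $\chi_\ell\le H$ and that the feature steps up by $\theta$. Then $T^{(\ell)}\le\tan^2\chi_\ell<1$. With $G=1/u_2-1/u_1$ and $G'=1/v_1-1/v_2$,

$$
T^{(\ell)}=\frac{G(G+2/u_1)}{G'(G'+2/v_2)} .
$$

Since $v_2\ge u_1$, we must have $G'\ge G$. As $\kappa<1$,

$$
\mu_V=\frac1v-\frac1{v_2}-\pi_1G'\le\kappa\Bigl(\frac1{u_2}-\frac1u-\pi_1G\Bigr)=-\kappa\mu_U .
$$

Together with $\mu_V>\mu_U$, this gives $\mu_U<0$ and $-\kappa\le\mu_V/\mu_U<1$. Therefore $\gamma\le\chi_\ell+\kappa\le\chi_{\ell+1}$, and so $\theta\le h(\chi_{\ell+1})$.

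Because $T^{(\ell)}<1$, (5) and (7) imply $T^{(\ell+1)}\ge1$. Since $0<\chi_{\ell+1}<\pi/4$, the next update has $\mu_V<0<\mu_U$. It is thus a down step, and its line angle is at least $\min\{\chi_{\ell+1},\pi/2-\chi_{\ell+1}\}=\chi_{\ell+1}$. Its rotation satisfies $\theta'\ge h(\chi_{\ell+1})\ge\theta$, so

$$
\chi_{\ell+2}=|\chi_\ell+\theta-\theta'|\le H .
$$

A down step or an inactive step from $[0,H]$ also remains in $[0,H]$. The claim follows by induction. ∎

The proofs of Theorems 1 and 2 also apply with $\alpha\equiv1$. The obstruction therefore does not depend on the adaptive regularizer.

### 3.4. Arbitrary Hyperparameters

A tuned threshold might freeze the oscillating class, and a very large $\beta$ might combine small and large steps. The following data set excludes both remedies, because a large first step permanently exchanges the roles of its classes.

From now on, let

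$$
\sigma=\epsilon/7,\qquad a=\sigma/\sqrt N .
$$

Fix rational proportions $p_1,p_2$, a rational $\delta\in(0,1/2)$, an integer $Q>6/\sqrt{1-s}$ and a constant $b$. Put $y=b/\sqrt N$. Let $\mathcal D_N$ be a finite spiked data set with the following latitudes.

| Class | Latitude | Fraction of the class |
|---|---|---|
| 1 | $a$ | $1$ |
| 2 | $0$ | $\delta$ |
| 2 | $y$ | $1-\delta-Q/N$ |
| 2 | $\pi/2$ | $Q/N$ |

**Theorem 3.** *For every sufficiently large $b$, there are $c,N_0>0$ such that the following holds for $N\ge N_0$. Let $t_0,\beta,\tau$ be arbitrary subject to $\bar\theta\le1/3$. Let $\lambda$ be arbitrary if $p_2\le p_*p_1$, and let $\lambda=\infty$ otherwise. Then LA-ReduNet with at most $c\sqrt N$ layers has error at least $1/2-Q/(2N)$ on $\mathcal D_N$.*

*Proof.* We show that all inputs with $\chi_0\le y$ remain below $\pi/4$. Let $C$ be a large constant, chosen below. If $\bar\theta\le C/\sqrt N$, then $\chi_L\le y+L\bar\theta<\pi/4$ for $L\le\sqrt N/(2C)$ and large $N$. We may therefore assume $\bar\theta>C/\sqrt N$.

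Consider the first layer. As $N\to\infty$, Lemma 1 shows that $u,u_1,u_2=1+O(1/N)$ and

$$
v_1\to\sigma^2,\qquad v_2\to q_2:=(1-\delta)b^2+Q,\qquad v\to q:=p_1\sigma^2+p_2q_2 .
$$

For the training samples at $a$ and at $y$, the quantity $\sqrt N\|g_{\rm T}\|$ converges, respectively, to

$$
\frac1\sigma-\frac\sigma q\qquad\text{and}\qquad b\Bigl(\frac1q-\frac1{q_2}\Bigr).
$$

The first limit is larger when $b$ is large. Samples at $0$ and $\pi/2$ are never active. Hence, if class 1 is inactive, the construction stops at the first layer, and the output latitudes under consideration are at most $y+\bar\theta<\pi/4$.

Suppose instead that class 1 is active. Its samples have $|g^{\rm T}z|=O(1/N)$ and $\|g\|=\Omega(N^{-1/2})$. By (1) and concavity of $\arctan$, their first angle satisfies

$$
\theta_1\ge\bar\theta\bigl(1-O(N^{-1/2})\bigr),
$$

uniformly in $t_0$ and $\beta$. Define $\phi_-=\theta_1-a$ and $\phi_+=\bar\theta+y$. Choosing $C$ and then $N_0$ large ensures

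$$
(1-\delta/4)\phi_+\le\phi_-<\phi_+<\pi/4,\qquad Q/N<(\delta/2)\sin^2\phi_+ .
$$

After the first layer, class 1 has latitude at least $\phi_-$, and the class-2 samples that started at $y$ have latitude at most $\phi_+$. Whenever these two bounds hold, concavity of the sine gives

$$
w_1\ge(1-\delta/2)\sin^2\phi_+>(1-\delta)\sin^2\phi_++\frac QN\ge w_2\ge\frac QN .
$$

Class 1 is now the high class. Its active samples step up, and the active samples of class 2 step down. Both latitude bounds therefore persist, whichever samples are active.

At every later layer, (2) yields

$$
T\ge\frac{(1-s)Q^2}{18}\sin^2\phi_+>2\sin^2\phi_+>\tan^2\phi_+ .
$$

A test input with $\chi_0\le y$ has $\chi_1\le\phi_+$. By Proposition 1(c), it never steps up again, so it stays at or below $\phi_+<\pi/4$. ∎

### 3.5. Matching Upper Bounds

Call an input of class 1 *typical* if its latitude lies in $[a/2,3a/2]$. Call an input of class 2 typical if $\tan^2\chi_0\ge w_2/(2(1-w_2))$, evaluated at the initial $w_2$.

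For $\delta\le1/2$, spiked data are *$\delta$-regular* if at least a fraction $1-\delta$ of each class is typical, class 1 has no mass at $\pi/2$, and initially

$$
w_1\le2a^2,\qquad \frac{K}{p_2N}\le w_2\le\frac12 .
$$

Here $K=K(\epsilon)$ is a sufficiently large constant.

**Theorem 4.** *Let the data be $\delta$-regular, $N\ge N_0(\epsilon)$, $\lambda=\infty$ and $\zeta\in(0,\pi/4)$. Each network below keeps typical class-1 inputs at latitude at most $3a/2$, and has error at most $\delta$.*

*(a) LA-ReduNet with $\beta=\tau=0$, $\theta_0=2a$ and $\lceil5.5\sqrt N/\epsilon\rceil$ layers sends typical class-2 inputs to latitude at least $\pi/2-2a$.*

*(b) ReduNet with $\eta=s/2$ sends them to latitude at least $\pi/2-\zeta$ in $O\bigl((sp_1w_2)^{-1}\log(1/(\zeta w_2))\bigr)$ layers, where $w_2$ is the initial value.*

*(c) ReduNet with two suitably chosen step sizes does the same in two layers.*

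*Proof.* Whenever $v_2\ge10v_1$, the definition of $T$ gives

$$
T\le2.03\,\frac{v_1^2(u_1-u_2)}{u_1u_2^2}.\tag{8}
$$

(a) A down step by $2a$ preserves $[a/2,3a/2]$. By induction, every layer satisfies

$$
\sigma^2/10\le Nw_1\le6\sigma^2,\qquad Nw_2\ge K/2 .
$$

For large $K$, (2) gives $T>\tan^2(3a/2)$. Typical class-1 inputs therefore remain in $[a/2,3a/2]$.

Lemma 1 gives $\alpha(w_1)=O(1/N)$. For large $K$ and $N$, we obtain

$$
v_1\le s/7,\qquad v_2\ge10v_1,\qquad u_1-u_2\le2w_2,\qquad u_1\ge1,\qquad u_2\ge0.8s .
$$

Thus (8) gives $T<w_2/2$.

A typical class-2 input has $\chi_0^2\ge\sin^2\chi_0\ge w_2^{(0)}/2$. If it has taken $\ell$ up steps and is still below $\pi/4$, Minkowski's inequality gives

$$
\sqrt{w_2^{(\ell)}}\le\sqrt{w_2^{(0)}}+2a\ell\le\sqrt2\,\chi_\ell .
$$

Hence $\tan^2\chi_\ell>T^{(\ell)}$, which also holds once $\chi_\ell\ge\pi/4$. The input always receives its correct membership. After $\lceil\pi/(4a)\rceil$ layers, it reaches and remains in $[\pi/2-2a,\pi/2]$. Finally, $\pi/(4a)<5.5\sqrt N/\epsilon$.

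For (b) and (c), regularity with large $K$ implies

$$
Nw_1\le\frac s{10},\qquad Np_2w_2\ge11,\qquad w_2\le\frac12,\qquad \tan^2\chi_0<\frac{(1-s)s^2w_2}{9},\tag{9}
$$

where $\chi_0$ is the latitude of any typical class-1 input. We use only (9), typicality in class 2, and the absence of class-1 mass at $\pi/2$.

A ReduNet layer multiplies $\tan\phi$ by $|1+\eta\mu_V|/|1+\eta\mu_U|$. Suppose that each layer so far has used a factor at most $1$ for class 1 and a factor $\Lambda\ge1$ for class 2. Then $w_1$ has not increased and $w_2$ has not decreased. Therefore

$$
s\le v_1\le1.1s,\quad v_2>v\ge10v_1,\quad u_1\ge1+s,\quad u_1-u_2\le\tfrac{16}{15}w_2,\quad u_2^2\ge4s(1-w_2).
$$

By (2) and (8),

$$
\frac{(1-s)s^2w_2}{9}\le T\le0.33\,\frac{w_2}{1-w_2}.
$$

The induced map on $x=\sin^2\phi_2$ is $x\mapsto\Lambda^2x/(1+(\Lambda^2-1)x)$, which is concave. By Jensen's inequality, $w_2/(1-w_2)$ grows by at most $\Lambda^2$. For a correctly assigned class-2 input, $\tan^2\chi$ grows by exactly $\Lambda^2$. By induction, all typical inputs receive their correct memberships. It remains to choose the step sizes.

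(b) Since $|\mu_U|,|\mu_V|<1/s$, the class-1 factor lies in $(0,1)$. For class 2, $|\mu_U|=(u-u_2)/(uu_2)\ge p_1w_2/9$, so

$$
\Lambda\ge1+sp_1w_2^{(0)}/18 .
$$

As $\tan^2\chi_0\ge w_2^{(0)}/2$, the stated depth suffices.

(c) Take $\eta_1=(1/v_1-1/v)^{-1}\le1.23s$. This sends class 1 exactly into $U$. For class 2,

$$
\eta_1|\mu_U|\le\frac{1.23s}{s+1/2}<1,
$$

so its factor is finite and exceeds $1$. In the second layer, class 1 stays in $U$ for every $\eta_2>0$. The class-2 factor tends to infinity as $\eta_2$ increases to the current value of $1/|\mu_U|$. A value sufficiently close to this limit completes the proof. ∎

For large $b$ and $N$, the data set $\mathcal D_N$ has $K/(p_2N)\le w_2\le\sin^2y$. It is therefore $\delta$-regular, and Theorems 3 and 4 match.

**Corollary 1.** *Fix $\epsilon$ and a rational $\delta\in(0,1/2)$. Consider the least depth at which LA-ReduNet attains error at most $\delta$, with $t_0,\beta,\tau,\lambda$ optimized for the data subject to $\bar\theta\le1/3$. Its worst-case value over $\delta$-regular data is $\Theta(\sqrt{n/r})$ as $n/r\to\infty$. For ReduNet with layer-wise step sizes, the corresponding value is at most two.*

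## 4. Examples

### 4.1. Gaussian Classes

Let class $j$ be the normalization of $\mathcal N(0,P_U+\sigma_j^2P_V)$, where $\sigma_1=\epsilon/7$ and $\sigma_2^2=(N-1)/6$. The networks are constructed from this population.

**Corollary 2.** *Fix $\epsilon$, $\delta\in(0,1/2)$ and the class proportions. There are $c,C>0$ such that the following holds for all sufficiently large $r$ and $N$. Under (M) and $\tau=0$, LA-ReduNet has error at least $(1-\delta)/2$ in each of these cases:*

1. *$\beta=0$, the angle schedule is arbitrary in $(0,1/3]$, and $L\le c\sqrt N$;*
2. *rule (1) is used with $t_0\ge C/\sqrt N$, and $L$ is arbitrary;*
3. *rule (1) is used with any $t_0$, and $L\le c\sqrt N/(1+\beta)$.*

*With $\lambda=\infty$, error at most $\delta$ is attained by LA-ReduNet in $O(\sqrt N)$ layers, and by ReduNet with $\eta=s/2$ in $O(1)$ layers.*

*Proof.* We have $\tan^2\phi_j=\sigma_j^2F/(N-1)$, where $F$ has the $F$-distribution with $(r,n-r)$ degrees of freedom. The latitude laws are thus atomless and stochastically ordered. Also,

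$$
w_1\le\frac{\sigma^2r}{n-r-2}\le2a^2 .
$$

As $r\to\infty$, $F\to1$ in probability, uniformly in $N\ge16$. Hence $w_2$ and $w_*$ tend to $1/7>\sin^2(1/3)$, and $\phi_2$ concentrates at $\arctan(1/\sqrt6)<0.39$. For large $r$ and $N$, the data are $\delta$-regular, and at least a fraction $1-\delta$ of each class has $\chi_0\le0.42<\pi/4-1/3$.

Cases 1 and 2 now follow from Theorems 1 and 2. In case 3, we may assume $t_0<C/\sqrt N$, and then $\chi_L\le0.42+2CL(1+\beta)/\sqrt N<\pi/4$ for small $c$. Theorem 4 gives the upper bounds. ∎

### 4.2. An Example in Dimension 512

The obstruction already occurs at the values $n=512$, $\epsilon=0.3$, $t_0=0.05$ and $\beta=1$ used in [1]. We take $\tau=0$ in place of their $10^{-8}$. Let $r=1$, and let the two latitude laws be uniform on $[0.001,0.004]$ and $[0.57,0.58]$. Assume $p_2\ge1/2$ and (M). This covers balanced classes with hard memberships, and every $\lambda$ when $p_1/p_2\le0.027$.

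Here $\sin\theta_0>0.0997$, $\bar\theta<0.2$, $w_*>0.29$ and $w_1^{(0)}+\sin^2\bar\theta<0.04$. We verify (7) directly. Lemma 1 gives $u\le1$, so (6) yields $\kappa<0.052<\theta_0$. Also, $v_2>148>u_1$.

If $w_1\ge\frac14\sin^2\theta_0$, then $v_1\ge Nw_1>1.27$ and $u_1\le1$. Moreover, $u_1-u_2\ge0.91\times0.25=0.2275$. Therefore

$$
T\ge v_1^2(u_2^{-2}-u_1^{-2})\ge1.27^2\,(0.7725^{-2}-1)>1 .
$$

The conclusions of Theorem 2 follow. After 16 layers, the training classes lie within $0.2$ radian of two orthogonal subspaces. Yet every test output has latitude below $0.78<\pi/4$, so the error is exactly $1/2$ **at every depth**.

The conditions in (9) hold for all class-1 inputs, and all class-2 inputs are typical. Two ReduNet layers with hard memberships therefore achieve zero error.

## 5. Conclusions and Discussions

For rotations of at most $1/3$ radian, the optimal worst-case depth of LA-ReduNet on regular spiked data is $\Theta(\sqrt{n/r})$. For $r=1$ and dense layer matrices, this amounts to $\Theta(n^{5/2})$ stored parameters, against $O(n^2)$ for tuned ReduNet. The advantage observed in [1] therefore cannot be made uniform over data by tuning the hyperparameters in this range. Theorem 2 also shows that rapid separation of the training features does not certify the test-time network, even on the training distribution.

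These bounds concern moving the classes to different subspaces, and do not assert that other classifiers find the inputs difficult. The proofs use exact isotropy within $U$ and $V$, and the lower bounds for finite $\lambda$ use class imbalance. They do not contradict the experiments in [1]. Extending them to independently sampled finite training sets, or to balanced classes with finite $\lambda$, remains open.

## Appendix A. Bounds on the Eigenvalues

**Lemma 1.** *For $N\ge16$ and either choice of $\alpha$, the function $u$ is convex, and*

$$
(1-s)N\le v'\le\frac{N^2}{N-1},\qquad -u'\ge\frac{(1-s)N}{N-1},\qquad 0.8s\le u\le2.07,\qquad v\ge Nw .
$$

*In particular, $-u'\ge(1-s)v'/N$. For adaptive $\alpha$, we also have $u\le1$ when $w\ge1/N$, and $\alpha=O(1/N)$ when $Nw$ lies in a fixed compact subset of $(0,\infty)$.*

*Proof.* The case $\alpha\equiv1$ is immediate. For adaptive $\alpha$, put

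$$
A=\alpha+Nw,\qquad B=\alpha+\frac{N(1-w)}{N-1}.
$$

The defining equation is $AB^{N-1}=1$, so $A,B>0$. Implicit differentiation gives

$$
\alpha'=\frac{N(A-B)}{B+(N-1)A}\in\Bigl(-N,\frac N{N-1}\Bigr).
$$

This proves the derivative bounds. It also shows that $A$ increases and $B$ decreases. Since $\alpha'$ is an increasing function of $A/B$, both $\alpha$ and $u$ are convex.

Next, $A\le N+1$ implies $B\ge(N+1)^{-1/(N-1)}>0.8$. Hence $0.8s\le sB\le u\le1+16/15$.

If $w\ge1/N$, then $A\ge B$, so $u\le B\le1$. Finally, if $Nw$ lies in a fixed compact subset of $(0,\infty)$, so does $A$. Then $B=A^{-1/(N-1)}=1+O(1/N)$, which gives $\alpha=O(1/N)$. ∎

## Appendix B. Proof of Proposition 1

(a) Projection onto the tangent space gives

$$
g_{\rm T}=(\mu_V-\mu_U)\sin\phi\cos\phi\,(-\sin\phi\;e+\cos\phi\;f).
$$

This yields the norm and the latitude updates. In either network, the new training feature is $\pm\cos\phi'\,e\pm\sin\phi'\,f$, where $\phi'$ and the signs depend only on the class and on $\phi$. Spikedness is therefore preserved. The signs in training follow because $u$ decreases, $v$ increases and $w_{\rm lo}<w<w_{\rm hi}$.

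(b) The sign statement follows from $\|C_jz\|^2=u_j^{-2}\cos^2\phi+v_j^{-2}\sin^2\phi$. By Lemma 1,

$$
T=\frac{u_{\rm lo}-u_{\rm hi}}{v_{\rm hi}-v_{\rm lo}}\cdot\frac{u_{\rm lo}+u_{\rm hi}}{u_{\rm lo}^2u_{\rm hi}^2}\cdot\frac{v_{\rm lo}^2v_{\rm hi}^2}{v_{\rm lo}+v_{\rm hi}}
\ge\frac{1-s}{N}\cdot\frac29\cdot\frac{v_{\rm lo}^2v_{\rm hi}}2 .
$$

Using $v_j\ge Nw_j$ gives (2).

(c) For $\lambda=\infty$, the feature receives the low-class training update. For finite $\lambda$, part (b) gives $\pi_{\rm lo}\ge1/2$. Therefore

$$
2u\mu_U\ge\frac{u_{\rm lo}-u}{u_{\rm lo}}-\frac{u-u_{\rm hi}}{u_{\rm hi}},\qquad 
2v\mu_V\le\frac{v_{\rm hi}-v}{v_{\rm hi}}-\frac{v-v_{\rm lo}}{v_{\rm lo}} .
$$

We have $(w_{\rm hi}-w)/(w-w_{\rm lo})=p_{\rm lo}/p_{\rm hi}\le p_*$. Convexity of $u$ and the bounds in Lemma 1 give

$$
\frac{u-u_{\rm hi}}{u_{\rm lo}-u}\le p_*<\frac{0.8s}{2.07}\le\frac{u_{\rm hi}}{u_{\rm lo}},\qquad 
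\frac{v_{\rm hi}-v}{v-v_{\rm lo}}\le\frac{16p_*}{15(1-s)}<1<\frac{v_{\rm hi}}{v_{\rm lo}} .
$$

Thus $\mu_V<0<\mu_U$. ∎
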